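\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{klemma}{Key Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\wl}[1]{#1\text{-}\mathsf{WL}}
\newcommand{\ign}[1]{#1\text{-}\mathsf{IGN}}
\newcommand{\sym}[1]{#1\text{-}\mathsf{SymIGN}}
\newcommand{\cl}[1]{\mathsf{C}_{#1}}
\newcommand{\atp}{\mathsf{atp}}
\newcommand{\cP}{\mathcal{P}}

\title{The expressive power of invariant graph networks\\ on symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant graph networks of order $k$ ($\ign{k}$s) distinguish the same graphs as the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$). They store features for all $n^k$ ordered tuples of vertices, whereas the known lower bound on the size of an equivariant network of this power is only $\binom nk$. We show that the ordering can be given up. There is an absolute constant $C$ such that, for all $k$ and $n$, networks whose hidden tensors are fully symmetric and of order at most $Ck$ are at least as powerful as $\wl{k}$. This determines the cost of expressive power, up to a polynomial, throughout the hierarchy. If $k\geq3$ is the first level that distinguishes two $n$-vertex graphs, then the smallest network with equivariant layers that distinguishes them has $(2n/k)^{\Theta(k)}$ neurons. Moreover, every equivariant network, whatever its hidden permutation representations, is matched by a network on symmetric tensors of polynomially larger size. Networks on full tensors do not have this property.
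\end{abstract}

\section{Introduction}\label{sec:intro}
Graph neural networks are usually compared by the pairs of graphs that they tell apart. Message-passing networks are limited to the lowest level of the Weisfeiler-Leman hierarchy \citep{xu19,morris19}, and this has led to architectures that attach features to several vertices at once. Among these, the $k$th-order invariant graph networks ($\ign{k}$s) of \citet{maron19c} allow all equivariant linear maps between tensors of order $k$. They simulate $\wl{k}$ \citep{maron19b}. The converse was asked for by \citet{maron19a}, and was proved by \citet{chen20} for $k=2$ and by \citet{geerts20} for all $k$.

These results describe one architecture. They do not say whether its $n^k$ neurons per channel are needed, and \citet{geerts20} ends by suggesting a search for cheaper variants of equal power. There are many candidates, because the neurons of a layer can be indexed by any set on which the symmetric group acts. \citet{morris19} use sets of vertices, \citet{zhao22} study sets and multisets, and \citet{ravanbakhsh20} obtains universality from layers indexed by all $n!$ permutations. Passing from tuples to unordered indices cannot increase expressive power \citep{zhao22,pacini25}. We ask how much is lost.

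A lower bound comes from the theory of symmetric circuits \citep{anderson17,dawar20}. For $k\leq n/4$, a neuron with fewer than $\binom nk$ symmetric copies is essentially indexed by fewer than $k$ vertices. The cost of $\wl{k}$ therefore lies between $\binom nk$ and $n^{O(k)}$. The two bounds are polynomially related for $k\leq n^{1-\varepsilon}$, which corresponds to the range in which \citet{atserias19} translate between symmetric computation and counting logic. For linear $k$, they are $2^{\Theta(n)}$ and $2^{\Theta(n\log n)}$. \citet{dawar26} point out a similar mismatch for symmetric algebraic circuits. The source of the gap is the factor $k!$ paid for ordering the indices.

In this paper we consider networks whose hidden tensors are fully symmetric, that is, indexed by multisets of at most $K$ vertices. We call them $\sym{K}$s. An ordered $k$-tuple can be written as a multiset by repeating its $i$th entry $i$ times. This encoding needs $K=\Theta(k^2)$ and saves nothing. Our main result is that $K=O(k)$ suffices, with a constant that does not depend on the graphs or their size. Hence
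\[
\wl{\lfloor K/C\rfloor}\ \leq\ \sym{K}\ \leq\ \wl{K}
\]
in distinguishing power. There are only $(2n/k)^{O(k)}$ multisets of size $O(k)$, so the gap closes up to a polynomial for every $k$. In particular, no choice of hidden permutation representations improves on symmetric tensors by more than a polynomial.

The proof borrows several ideas from work on graph isomorphism. That a few individualised vertices force a very regular structure goes back to Zemlyachenko \citep{zemlyachenko85}; recent uses are due to \citet{kiefer24} and \citet{schneider24}. Splitting a graph after discarding the prevailing adjacency between colour classes is close to the sections of \citet{goldberg83}. We use it in the form of the flips of \citet{grohe23}, from whom we also take the idea of describing a simple cut by a few vertices. The additional difficulty here is that only $O(k)$ vertices of an arbitrarily large graph can be marked, and that the marks must be renewed in every round of $\wl{k}$ without accumulating.

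\paragraph{Structure of the paper.}
Section~\ref{sec:background} introduces the tests, logics and networks. The main theorem is proved in Section~\ref{sec:express}, and its consequences for network size in Section~\ref{sec:size}. Section~\ref{sec:conclude} lists what remains open.

\section{Background}\label{sec:background}
We write $[n]:=\{1,\ldots,n\}$ and $\Nb:=\{0,1,\ldots\}$, and $\ldbl\,\rdbl$ denotes a multiset. The input graphs $G$ and $H$ are directed, have vertex set $[n]$, and have vertex colours from a fixed finite set. The \emph{atomic type} $\atp(u,v)$ records the colours of $u$ and $v$, whether they are equal, and the edges among them. We often give a graph, or an induced subgraph, additional colours. To \emph{mark} a set is to add membership in it to the colours, and to \emph{individualise} a set is to mark each of its elements separately. The notation $\atp$ ignores additional colours. An induced subgraph is denoted by its vertex set.

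\subsection{Weisfeiler-Leman}
Let $k\geq2$. The colour $\chi^{(0)}_{G,k}(\bar v)$ of a $k$-tuple is its isomorphism type. The colour $\chi^{(r+1)}_{G,k}(\bar v)$ consists of $\chi^{(r)}_{G,k}(\bar v)$ and the $k$ multisets
\[
\ldbl\chi^{(r)}_{G,k}(\bar v[i/u])\mid u\in V(G)\rdbl,\qquad i\in[k],
\]
where $\bar v[i/u]$ is $\bar v$ with $u$ in position $i$. We write $\chi_{G,k}(\bar v)=\chi_{H,k}(\bar w)$ if the colours agree in all rounds. We write $G\equiv_{\wl{k}}H$ if the two graphs have the same multiset of colours in every round.

\subsection{Counting logics and games}
Let $\cl{k}$ be first-order logic with counting quantifiers and $k$ variables. The \emph{bijective $k$-pebble game} is played on two graphs of equal order. In each round Spoiler picks up one of $k$ pairs of pebbles, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a partial isomorphism. By \citet{cai92} and \citet{hella96}, we have $\chi_{G,k}(\bar v)=\chi_{H,k}(\bar w)$ if and only if $\bar v$ and $\bar w$ satisfy the same $\cl{k}$ formulas, if and only if Duplicator wins from $(\bar v,\bar w)$. In that case $G\equiv_{\wl{k}}H$.

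Winning strategies can be \emph{glued}. Suppose that two graphs are partitioned into coloured subgraphs $B_1,\ldots,B_m$ and $B'_1,\ldots,B'_m$, and that Duplicator wins on each pair $(B_i,B_i')$ from the pebbles lying there. Suppose also that, for $i\neq j$, the atomic type between a vertex of the $i$th subgraph and a vertex of the $j$th is determined by $i$, $j$ and their colours, in the same way in both graphs. Then Duplicator wins on the whole graphs, by playing the union of her bijections.

The case $k=3$ is a tool throughout. The \emph{stable colour} $c(u,v)$ of a pair is its $\cl{3}$ type, and likewise for a vertex. The number of vertices $w$ with given $c(u,w)$ and $c(w,v)$ depends only on $c(u,v)$. In particular, every pair colour is a biregular relation between two vertex colour classes. \emph{Definable} will mean definable in $\cl{3}$ on graphs with at most $n$ vertices. Stable colours are definable, and so is the transitive closure of a definable binary relation. A formula can be relativised to the classes of a definable equivalence relation without using more variables.

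\subsection{Invariant graph networks}
The input tensor $\mathbf A_G\in\Rb^{n^2\times s_0}$ is the one-hot encoding of the atomic types of $G$. An \emph{equivariant network} is a function
\[
F=L^{(d+1)}\circ\sigma\circ L^{(d)}\circ\cdots\circ\sigma\circ L^{(1)},
\]
where $\sigma:\Rb\to\Rb$ is applied pointwise and $L^{(i)}:\Rb^{X_{i-1}}\to\Rb^{X_i}$ is affine. Each $X_i$ is a finite set of \emph{neurons} on which $S_n$ acts, and each $L^{(i)}$ commutes with these actions. We have $X_0=[n]^2\times[s_0]$, and the action on $X_{d+1}$ is trivial. The \emph{size} of $F$ is $|X_1|+\cdots+|X_{d+1}|$. We write $G\equiv_FH$ if $F(\mathbf A_G)=F(\mathbf A_H)$.

In a $\ign{k}$, every hidden layer is a union of copies of $[n]^k$, called channels. Its linear maps are combinations of sums over all $\bar v'$ such that $(\bar v,\bar v')$ has a given equality pattern.

\begin{theorem}[\citealp{geerts20}]\label{thm:geerts}
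If $G\equiv_{\wl{k}}H$, then $G\equiv_FH$ for every $\ign{k}$ $F$.
\end{theorem}

The input in \citet{geerts20} encodes the isomorphism types of $k$-tuples. Ours is an equivariant linear image of it, so the theorem applies.

Let $M_K$ be the set of multisets of at most $K$ vertices, viewed as maps $\mu:[n]\to\Nb$ with $\sum_v\mu(v)\leq K$. It has $\binom{n+K}{K}$ elements, and a vector in $\Rb^{M_K}$ is a list of symmetric tensors of orders $0,\ldots,K$. A $\sym{K}$ is an equivariant network in which every hidden layer is a union of copies of $M_K$. Symmetric tensors can be stored as ordinary tensors, so $\sym{K}$s are bounded by $\wl{K}$.

\section{The expressive power of $\sym{K}$s}\label{sec:express}
We have just seen that $\wl{K}$ is an upper bound for symmetric tensors of order $K$. Our main result shows that it is tight up to a constant factor in the order.

\begin{theorem}\label{thm:main}
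There is an absolute constant $C$ with the following property. Let $\sigma$ be real-analytic and not a polynomial. For all $n$ and all $k\geq2$ there is a $\sym{Ck}$ $F$ with activation $\sigma$, one channel per layer, and size $O\bigl(\binom{n+Ck}{Ck}^2\bigr)$, such that
\[
G\equiv_FH\ \Rightarrow\ G\equiv_{\wl{k}}H
\]
for all graphs $G$ and $H$ on $n$ vertices.
\end{theorem}

The proof goes through a colour refinement on multisets. Write $[\mu]$ and $[\mu,\mu']$ for the $S_n$-orbits of $\mu$ and $(\mu,\mu')$. For $\mu\in M_K$ put
\begin{align*}
\xi^{(0)}_G(\mu)&:=\bigl([\mu],\ \ldbl(\mu(u),\mu(v),\atp(u,v))\mid u,v\in[n]\rdbl\bigr),\\
\xi^{(r+1)}_G(\mu)&:=\bigl(\xi^{(r)}_G(\mu),\ \ldbl([\mu,\mu'],\xi^{(r)}_G(\mu'))\mid\mu'\in M_K\rdbl\bigr).
\end{align*}
On any two graphs this refinement is stable after $2|M_K|$ rounds. We denote the colouring at that point by $\xi_G$.

\begin{lemma}\label{lem:network}
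For $\sigma$ as in Theorem~\ref{thm:main}, there is a $\sym{K}$ $F$ with one channel and $O(|M_K|)$ layers such that $G\equiv_FH$ implies $\xi_G(\emptyset)=\xi_H(\emptyset)$.
\end{lemma}

\begin{lemma}\label{lem:simulate}
There is an absolute constant $C$ such that, for $K=Ck$, the equality $\xi_G(\emptyset)=\xi_H(\emptyset)$ implies $G\equiv_{\wl{k}}H$.
\end{lemma}

Theorem~\ref{thm:main} is the composition of these two implications. The first is routine. Before proving them, we explain the idea behind the second. Multiplicities act as labels, but with total multiplicity $O(k)$ only $O(\sqrt k)$ vertices can receive a label of their own. The order of $k$ pebbled vertices must therefore be recovered from the graph, or be shown not to matter.

\begin{example}
Suppose that the pebbled vertices are the sources of $k$ disjoint directed paths of length $k$. Mark the $i$th vertex of the $i$th path. These $k$ marks all carry the same label, and yet they order the pebbled vertices. Suppose instead that the pebbled vertices lie in $k$ different components, each a triangle. Then no cheap labelling orders them. Here no order is needed, because the triangles can be exchanged.\qed
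\end{example}

We will show that every graph is a nested combination of these two cases. In general the exchangeable subgraphs need not be isomorphic, and we must prove that $\wl{k}$ cannot distinguish them. This is done by induction. The induction is possible because each such subgraph can be described by $O(\sqrt k)$ vertices, after which all other marks can be dropped.

\subsection{Proof of Lemma~\ref{lem:network}}
There are finitely many graphs on $[n]$. For each $r$ we construct a layer $x^{(r)}$ such that $x^{(r)}_G(\mu)=x^{(r)}_H(\mu')$ if and only if $\xi^{(r)}_G(\mu)=\xi^{(r)}_H(\mu')$. The multiplicities in $\xi^{(0)}_G(\mu)$ are equivariant linear functions of $\mathbf A_G$, and the indicator of an orbit is an equivariant bias. A generic linear combination of these quantities is injective on the finitely many cases that occur. We scale and shift it into an interval on which $\sigma$ is injective, and obtain $x^{(0)}$.

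For the next round we use an argument of \citet{amir23}. Suppose that $\sum_im_i\sigma(ax_i+b)=0$ for all $a,b$, where the $x_i$ are distinct. Differentiating $j$ times at $a=0$ gives $\sigma^{(j)}(b)\sum_im_ix_i^j=0$. No derivative of $\sigma$ vanishes identically, so all $m_i$ are zero. By analyticity, for generic $a,b$ the layer $y:=\sigma(ax^{(r)}+b)$ gives different sums to different multisets of at most $|M_K|$ colours. For each orbit $\omega$ of pairs, the sum of $y(\mu')$ over $(\mu,\mu')\in\omega$ is an equivariant linear map, and together these sums encode $\xi^{(r+1)}_G(\mu)$. A generic combination yields $x^{(r+1)}$ as before. After $2|M_K|$ rounds we output the entry at $\emptyset$.\qed

\subsection{Proof of Lemma~\ref{lem:simulate}}
\paragraph{Labellings.}
A \emph{labelling} $\alpha$ is a map from $[n]$ to some set of labels. It is \emph{affordable} if $\iota\circ\alpha\in M_K$ for some injection $\iota$ of its labels into $\Nb$. For affordable labellings $\alpha$ of $G$ and $\beta$ of $H$, we write $\alpha\approx\beta$ if every label occurs equally often in both and $\xi_G(\iota\circ\alpha)=\xi_H(\iota\circ\beta)$. The case $H=G$ is allowed. A list of labellings and vertices, such as $(\alpha,\alpha',v)$, denotes the labelling that records all the listed labels and marks each listed vertex separately. We write $\xi_\alpha(v)$ for the $\approx$-class of $(\alpha,v)$.

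\begin{observation}\label{obs:labels}
The relation $\approx$ does not depend on $\iota$. If $\alpha\approx\beta$, then the following hold.
\begin{enumerate}
\item[(a)] $h\circ\alpha\approx h\circ\beta$ for every map $h$ on labels.
\item[(b)] If $(\alpha,\alpha')$ is affordable, then there are as many $\beta'$ with $(\beta,\beta')\approx(\alpha,\alpha')$ as there are $\alpha''$ with $(\alpha,\alpha'')\approx(\alpha,\alpha')$. In particular, there is at least one.
\item[(c)] Suppose that $\alpha$ with any three vertices is affordable. Then $(G,\xi_\alpha)$ and $(H,\xi_\beta)$ are $\cl{3}$-equivalent, and vertices with $\xi_\alpha(v)=\xi_\beta(w)$ satisfy the same $\cl{3}$ formulas in them.
\end{enumerate}
\end{observation}
\begin{proof}
Merging labels preserves affordability, since merged labels can take the smallest of their numbers. Let $\mu$ encode $\alpha$ and let $\mu'$ encode $h\circ\alpha$. Then $\mu'$ is the only partner of $\mu$ in the orbit $[\mu,\mu']$, and the same holds for the corresponding encodings of $\beta$ and $h\circ\beta$. Stability of $\xi$ gives (a). Taking $h$ to be the identity shows independence of $\iota$.

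If $\mu'$ encodes $(\alpha,\alpha')$ instead, then the partners of $\mu$ in $[\mu,\mu']$ encode precisely the labellings $(\alpha,\alpha'')$ with the same label counts. Stability now gives (b).

For (c), Duplicator maintains $(\alpha,\bar v)\approx(\beta,\bar w)$ for the pebbled tuples. Lifting a pebble preserves this by (a), and (b) provides her bijection. Atomic types agree because they are recorded by $\xi^{(0)}$, and the colours $\xi_\alpha$ and $\xi_\beta$ agree by (a).
\end{proof}

\paragraph{Parts and regions.}
Let $B$ be a coloured graph with stable vertex colouring $\kappa_B$. A \emph{default} on $B$ is a partial map $f$ from pairs of stable colours to atomic types, such that $f(j,i)$ is the reverse of $f(i,j)$. Distinct vertices $u,v$ are \emph{linked} unless $\atp(u,v)=f(\kappa_B(u),\kappa_B(v))$. The connected components of this relation are the \emph{$f$-components}. Lying in the same component is definable. Hence two $f$-components that share a colour have the same number of vertices of every colour.

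The \emph{majority default} assigns to two colour classes $X,Z$ the atomic type held by more than half of the pairs in $X\times Z$, if there is one. Its components are the \emph{parts} of $B$.

Let $\emptyset\neq D\subseteq V(G)$. Colour $D$ by a map $\tau$ such that $\tau(w)=\tau(w')$ if and only if $w$ and $w'$ have the same colour in $G$ and $\atp(y,w)=\atp(y,w')$ for all $y\notin D$. We call the coloured graph $D$ a \emph{region} if all classes of $\tau$ are definable in $G$ after individualising at most $3\sqrt k$ vertices, its \emph{anchors}. A region comes with a choice of anchors and defining formulas. The graph $G$ itself is a region without anchors.

\paragraph{Certificates.}
Fix $t:=1000$. Let $D$ be a region and let $S\subseteq D$ with $1\leq|S|\leq k$. Consider a labelling $\alpha$ that records the following data:
\begin{itemize}
\item the anchors of $D$, individualised;
\item sets $W_j,T_j,T'_j,T''_j\subseteq D$ for $0\leq j<J$, each of size at most $k(2/t)^j$, with $W_0=S$;
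\item a numbering $\nu:\bigcup_jW_j\to[2t^2]$.
\end{itemize}
These data determine nested partitions $\cP_J,\ldots,\cP_0$ of $D$ into coloured subgraphs, which we call \emph{pieces}. The only piece of $\cP_J$ is $D$, coloured by $\tau$ and with all $W_j$ and $T_j$ marked. Let $B\in\cP_{j+1}$. Its \emph{children} in $\cP_j$ are the parts of $B$ that meet $W_j$, and the union of all other parts if there are any. Each child is coloured by $\kappa_B$, by marks for $T'_j$ and $T''_j$, and by the restriction of $\nu$ to $W_j$. Two distinct children of $B$ are \emph{twins} if they have the same multiset of colours.

We call $\alpha$ a \emph{certificate} for $S$ in $D$ if two conditions hold.
\begin{enumerate}
\item[(C1)] Every vertex of $S$ has a unique colour in its piece of $\cP_0$.
\item[(C2)] If a child of $B$ has a twin, then it contains at most $\sqrt k$ colours of $\kappa_B$, and at least three children of $B$ contain these colours.
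\end{enumerate}

By induction over the levels, the partitions and the colours of the pieces are definable in $(G,\alpha)$. So are (C1), (C2) and the condition on $\tau$. Consequently, if $(H,\beta)$ is $\cl{3}$-equivalent to $(G,\alpha)$, then the same formulas make $\beta$ a certificate for a set $S'$ in a region $D'$ of $H$.

The combinatorial content of the proof is in the next lemma, which we prove in Section~\ref{subsec:key}.

\begin{klemma}
There is an absolute constant $C$ such that the following hold for $K=Ck$.
\begin{enumerate}
\item[(i)] Every nonempty set of at most $k$ vertices in a region has a certificate.
\item[(ii)] Any two certificates together with any four vertices are affordable.
\item[(iii)] Let $P,P'$ be twin children of a piece $B$ of a certificate, and let $f$ be the majority default of $B$. For each $\kappa_B$-colour $i$ in $P$ there is a function $p_i$ on $V(G)$, with $p_i(y)=f(\kappa_B(y),i)$ for $y\in B$, such that
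\[
\atp(y,w)=p_{\kappa_B(w)}(y)\quad\text{if $w\in P$, $y\notin P$ or $w\in P'$, $y\notin P'$.}
\]
Moreover, $P$ with the colouring $w\mapsto p_{\kappa_B(w)}$ is a region.
\end{enumerate}
\end{klemma}

By (ii), all labellings in the rest of this subsection are affordable, even with three further vertices.

Let $\alpha\approx\beta$ be certificates for $S$ and $S'$. A \emph{matching} from $\alpha$ to $\beta$ is a bijection $S\to S'$ that takes $\xi_\alpha$ to $\xi_\beta$ and, for every $j$, takes the partition of $S$ induced by $\cP_j$ to the corresponding partition of $S'$. The matchings from $\alpha$ to itself form a group $\Gamma_\alpha$. We first show that matchings exist, and that one bijection can serve two certificates.

\begin{observation}\label{obs:transfer}
Let $\alpha$ and $\alpha_1$ be certificates for $S$ in $D$ and for $S_1$ in $D_1$, where $S_1\subseteq S$ and $D_1\subseteq D$. Let $u\in S$, and suppose that $(\alpha,\alpha_1,u)\approx(\beta,\beta_1,u')$. Then some matching from $\alpha$ to $\beta$ preserves atomic types, maps $u$ to $u'$, and restricts to a matching from $\alpha_1$ to $\beta_1$.
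\end{observation}
\begin{proof}
Colour $G$ by $\xi_{(\alpha,\alpha_1,u)}$ and $H$ by $\xi_{(\beta,\beta_1,u')}$, and call these the fine colours. By Observation~\ref{obs:labels}, the two graphs are $\cl{3}$-equivalent. The fine colours determine $\xi_\alpha$, $\xi_{\alpha_1}$, both regions, and the colours of all pieces.

Let $B$ and $B'$ be pieces of $\alpha$ and $\beta$ on the same level that are $\cl{3}$-equivalent under the fine colours. We claim that they stay equivalent when $S\cap B$ and $S'\cap B'$ are individualised along a suitable bijection. On level $0$ this is immediate from (C1). On a higher level, the children are the classes of a definable equivalence relation. By relativisation, $B$ and $B'$ have equally many children of each $\cl{3}$ type. We pair equivalent children and apply the claim to each pair. Atomic types between different children are given by the majority default, which is the same for $B$ and $B'$. The strategies can thus be glued, which proves the claim.

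The regions $D$ and $D'$ are corresponding unions of fine colour classes, so the claim applies to them. The resulting bijection preserves fine colours, atomic types, and all binary relations definable in the finely coloured graph $D$. These include the partitions of both certificates.
\end{proof}

\paragraph{The induction.}
We prove the following statement for all graphs $G,H$, by induction on $|D|$. Let $\alpha$ be a certificate for $S$ in $D$, let $\beta\approx\alpha$ have region $D'$, and let $\varphi$ be a matching from $\alpha$ to $\beta$. Then
\begin{equation}
\chi_{D,k}(\bar v)=\chi_{D',k}(\varphi\bar v)\qquad\text{for all }\bar v\in S^k.\tag{$\dagger$}\label{eq:main}
\end{equation}
Assume this for all smaller regions. We start with the case $\beta=\alpha$.

\begin{observation}\label{obs:harmless}
For all $g\in\Gamma_\alpha$ and $\bar v\in S^k$ we have $\chi_{D,k}(\bar v)=\chi_{D,k}(g\bar v)$.
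\end{observation}
\begin{proof}
Call a permutation of $S$ \emph{harmless} if it has the stated property. The harmless permutations form a group.

Let $P\neq P'$ be children of a piece $B$, and let $x\in S\cap P$ and $x'\in S\cap P'$ satisfy $\xi_\alpha(x)=\xi_\alpha(x')$. We construct a harmless element of $\Gamma_\alpha$ that exchanges $S\cap P$ with $S\cap P'$ and fixes the rest of $S$. By Observation~\ref{obs:labels}(c), $P$ and $P'$ are twins. Colour both by the functions $p_i$ from part (iii) of the Key Lemma. Then $P$ is a region smaller than $D$. Let $\alpha_1$ be a certificate for $S\cap P$ in $P$. Since $(\alpha,x)\approx(\alpha,x')$, there is a labelling $\beta_1$ of $G$ with
\[
(\alpha,\alpha_1,x)\approx(\alpha,\beta_1,x').
\]
On the left, the region of $\alpha_1$ is the child containing $x$, and its colouring is a fixed function of $\kappa_B$. This is expressed by a $\cl{3}$ sentence. Hence the region of $\beta_1$ is $P'$, with the colouring chosen above.

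Observation~\ref{obs:transfer} gives $\psi\in\Gamma_\alpha$ that restricts to a matching from $\alpha_1$ to $\beta_1$. We have $\alpha_1\approx\beta_1$, so the induction hypothesis applies to these two labellings alone. It shows that Duplicator wins the $k$-pebble game on $(P,P')$ from every position given by $\psi$.

Let $h$ be $\psi$ on $S\cap P$, $\psi^{-1}$ on $S\cap P'$, and the identity elsewhere. Then $h\in\Gamma_\alpha$. From $(\bar v,h\bar v)$, Duplicator glues a strategy on $(P,P')$, a strategy on $(P',P)$, and the identity on every other vertex of $D$. Atomic types between $P\cup P'$ and the other vertices are given by the $p_i$, and so is the colouring $\tau$ on $P\cup P'$. Atomic types between $P$ and $P'$ are values $f(l,i)$. Such a value depends on $i$ only through $p_i$ and, by reversal, on $l$ only through $p_l$. The gluing is therefore valid, and $h$ is harmless.

Now let $g\in\Gamma_\alpha$. If $g$ maps $S\cap B$ to itself, then it permutes the nonempty sets $S\cap P$ for the children $P$ of $B$. This permutation can be undone by exchanges of the above kind, all supported in $B$. Working downwards from $D$, we multiply $g$ by harmless elements until it preserves every piece of $\cP_0$. By (C1) the result is the identity.
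\end{proof}

The observation also applies to $\beta$ in $H$, since $|D'|=|D|$. Any two matchings from $\alpha$ to $\beta$ differ by an element of $\Gamma_\beta$. Hence, for a given $\bar v$, the right-hand side of (\ref{eq:main}) does not depend on $\varphi$. We now show, by induction on $r$ and for all certificates in $D$ simultaneously, that
\begin{equation}
\chi^{(r)}_{D,k}(\bar v)=\chi^{(r)}_{D',k}(\varphi\bar v).\tag{$\ddagger$}\label{eq:rounds}
\end{equation}
Whenever we transfer two certificates in $D$ together to $H$, their images have the same region, because equality of the two regions is a $\cl{3}$ sentence.

\paragraph{Base case.}
Observations~\ref{obs:labels}(b) and~\ref{obs:transfer}, with $\alpha_1=\alpha$, give a matching that preserves atomic types. Every matching preserves $\tau$. This proves (\ref{eq:rounds}) for $r=0$.

\paragraph{Inductive case.}
Fix a position $i\in[k]$ and a colour $a$ of round $r$, and put
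\[
N(\bar v):=\bigl|\{u\in D\mid\chi^{(r)}_{D,k}(\bar v[i/u])=a\}\bigr|.
\]
Define $N'$ in the same way in $D'$. We must show that $N(\bar v)=N'(\varphi\bar v)$. Neither side depends on $v_i$, so we may assume that the set $S_0$ of entries of $\bar v$ has at most $k-1$ elements.

Choose a certificate $\alpha_0$ for $S_0$ in $D$. By Observations~\ref{obs:labels}(b) and~\ref{obs:transfer}, there is a certificate $\beta_0\approx\alpha_0$ in $D'$ such that some matching from $\alpha$ to $\beta$ restricts to a matching $\varphi_0$ from $\alpha_0$ to $\beta_0$. As the choice of $\varphi$ is immaterial, it suffices to show that $N(\bar v)=N'(\varphi_0\bar v)$.

Take a bijection $u\mapsto u'$ from $D$ to $D'$ with $(\alpha_0,u)\approx(\beta_0,u')$. For each $u$, choose a certificate $\alpha_u$ for $S_0\cup\{u\}$ in $D$, and choose $\beta_u$ with $(\alpha_u,\alpha_0,u)\approx(\beta_u,\beta_0,u')$. Let $\psi_u$ be the matching from Observation~\ref{obs:transfer}. By (\ref{eq:rounds}) for round $r$,
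\[
\chi^{(r)}_{D,k}\bigl((g\bar v)[i/u]\bigr)=\chi^{(r)}_{D',k}\bigl((\psi_ug\bar v)[i/u']\bigr)\qquad\text{for all }g\in\Gamma_{\alpha_0}.
\]
The matching $\psi_u$ depends on $u$. However, as $g$ ranges over $\Gamma_{\alpha_0}$, both $\psi_ug$ and $\varphi_0g$ range once over all matchings from $\alpha_0$ to $\beta_0$. Counting the pairs $(g,u)$ that give colour $a$, we obtain
\[
\sum_{g\in\Gamma_{\alpha_0}}N(g\bar v)=\sum_{g\in\Gamma_{\alpha_0}}N'(\varphi_0g\bar v).
\]
By Observation~\ref{obs:harmless} for $\alpha_0$ and $\beta_0$, every term on the left equals $N(\bar v)$ and every term on the right equals $N'(\varphi_0\bar v)$. This proves (\ref{eq:rounds}) for $r+1$, and hence (\ref{eq:main}).

\medskip
To finish, suppose that $\xi_G(\emptyset)=\xi_H(\emptyset)$. Then the constant labellings of $G$ and $H$ are related by $\approx$. Let $\alpha$ be a certificate for one vertex $v$ in the region $G$. By Observation~\ref{obs:labels} there is a $\beta\approx\alpha$, which is a certificate for a vertex $w$ in the region $H$. By (\ref{eq:main}), $\chi_{G,k}(v,\ldots,v)=\chi_{H,k}(w,\ldots,w)$, and so $G\equiv_{\wl{k}}H$.\qed

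\subsection{Proof of the key lemma}\label{subsec:key}
We use the following property of the pieces, for any choice of the data that define them.
\begin{quote}
(M)\quad If $w,w'$ have the same colour in a piece $B$, then $\atp(y,w)=\atp(y,w')$ for all $y\in V(G)\setminus B$.
\end{quote}
For $B=D$ this is the definition of $\tau$. It passes from a piece to its children, because vertices in different children are not linked.

The main step replaces the task of ordering a set $S$ by that of ordering a much smaller set $W$. The price is one marked set $T$ of at most $|S|$ vertices.

\begin{observation}\label{obs:shrink}
Let $D$ be a coloured graph and $S\subseteq D$. There are sets $W,T\subseteq D$, with $|W|\leq2|S|/t$ and $|T|\leq|S|$, for which the following holds. If $S$ and $T$ are marked and $W$ is individualised, then for some default $f$ every $f$-component contains at most $t^2$ vertices of $S$ of any one stable colour.
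\end{observation}
\begin{proof}
For a set $W$, let $c$ be the stable colouring of $D$ with $S$ marked and $W$ individualised. A vertex $w$ \emph{locates} $x\in S$ if at most $t$ vertices $x'$ satisfy $c(w,x')=c(w,x)$. This depends only on $c(w,x)$, and every $x\in S$ locates itself. A \emph{tagging} is a partial map $\theta$ from $S$ to $D$ such that $\theta(x)$ locates $x$, and $|\theta^{-1}(Z)|\leq t$ for every colour class $Z$.

Let $\Phi(W)$ be the largest size of the domain of a tagging. Let $\Psi(W)$ be the largest number of disjoint subsets of $S$, each of which is a union of colour classes and has at least $t$ elements. Neither quantity decreases when $W$ grows, and $\Phi+t\Psi\leq2|S|$. Starting from $\emptyset$, add a vertex to $W$ as long as this raises $\Phi+t\Psi$ by at least $t$. The final set satisfies $|W|\leq2|S|/t$. Since no further vertex raises $\Psi$, we have:
\begin{quote}
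$(*)$\quad Let $y\in D$, let $X\subseteq S$ be a colour class, and let $E\subseteq X$ be a union of classes of $c(y,\cdot)$. Then $|E|<t$ or $|X\setminus E|<t$.
\end{quote}
Fix a tagging $\theta$ with largest domain and let $T$ be its image. Let $f$ be the majority default of $c$. It remains a default, with the same components, after $T$ is marked.

Let $x$ be tagged. Every vertex $x'$ that has the colour of $x$ after marking $T$ has some $w'\in T$ with $c(w',x')=c(\theta(x),x)$. There are at most $t$ choices for $w'$, and for each of them at most $t$ choices for $x'$. So the new colour class of $x$ has at most $t^2$ vertices. This settles every class $X\subseteq S$ of $c$ that has at most $4t$ untagged vertices.

Now suppose that $X$ has more than $4t$ untagged vertices. Let $x\in X$, and let $L$ be the set of vertices that locate $x$. We claim that no $w\in L$ is linked to any $y\notin L$. Let $Z$ be the colour class of $w$, and put
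\[
Z_1:=\{w'\in Z\mid c(y,w')=c(y,w)\},\qquad Z_2:=Z\setminus Z_1.
\]
Let $E_i$ be the set of vertices of $X$ located by some vertex of $Z_i$. By stability, $E_i$ is a union of classes of $c(y,\cdot)$. Since $x\in E_1$ and $y$ does not locate $x$, we have $|E_1|>t$. By $(*)$, $|X\setminus E_1|<t$.

Suppose that also $|X\setminus E_2|<t$. Then $E_1\cap E_2$ contains more than $2t$ untagged vertices. We can use them to extend $\theta$ until exactly $t$ vertices are mapped into each of $Z_1$ and $Z_2$. This enlarges the domain by at least $t$. The extension is a tagging for $W\cup\{y\}$, because individualising $y$ separates $Z_1$ from $Z_2$. This contradicts the choice of $W$. Hence $|E_2|<t$ by $(*)$.

Every vertex of $Z$ locates the same number $m\geq1$ of vertices of $X$, and every vertex of $X$ is located by $m|Z|/|X|$ vertices of $Z$. Therefore
\[
|Z_2|\leq|E_2|\,|Z|/|X|<|Z|/2.
\]
So $\atp(y,w)$ is the majority type, which proves the claim. It follows that the $f$-component of $x$ is contained in $L$.

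By biregularity, $|L\cap X|$ equals the number of vertices of $X$ that $x$ locates. These vertices form a union of classes of $c(x,\cdot)$, each of size at most $t$. If there were at least $t$ of them, then some subunion would have between $t$ and $2t$ elements, contradicting $(*)$. Hence the component of $x$ contains fewer than $t$ vertices of $X$.
\end{proof}

The default just obtained depends on an order of $W$, which a certificate does not record. The next observation lets us replace it by the majority default.

\begin{observation}\label{obs:majority}
Let $f$ be a default on $B$ and let $X$ be a stable colour class. If every $f$-component contains at most $b$ vertices of $X$, then every part contains at most $2b$.
\end{observation}
\begin{proof}
We may assume that $|X|>2b$. Then at least three $f$-components meet $X$, and they have the same colour counts. Let $P$ be one of them, and let $Z$ be a colour class meeting $P$. No $f$-component contains more than a third of $Z$. So every vertex has the type prescribed by $f$ towards at least two thirds of $Z$. Hence $f$ agrees with the majority default on all pairs of classes that involve $Z$. As this holds for all $Z$ meeting $P$, the component $P$ is a part.
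\end{proof}

\paragraph{Proof of (i).}
Put $W_0:=S$. Given $W_j\neq\emptyset$, apply Observation~\ref{obs:shrink} to $W_j$ in the region $D$, and call the resulting objects $W_{j+1}$, $T_j$ and $f_j$. Let $D_j$ be $D$ with $W_j$ and $T_j$ marked and $W_{j+1}$ individualised. We stop when $W_J=\emptyset$.

We choose $\nu$, $T'_j$ and $T''_j$ for $j=J-1,\ldots,0$, so that every vertex of $\bigcup_{i\geq j}W_i$ has a unique colour in its piece of $\cP_j$. For $j=0$ this is (C1). Suppose that it holds for $j+1$, and let $B\in\cP_{j+1}$.

We first check that $\kappa_B$ refines the stable colouring of $D_j$ on $B$. If $\kappa_B(u)=\kappa_B(v)$, then Duplicator wins the $3$-pebble game on $(B,B)$ from $(u,v)$. Her bijections preserve the colours of $B$. They therefore preserve $\tau$, $W_j$ and $T_j$, and fix every vertex of $W_{j+1}\cap B$. By (M), her strategy can be glued with the identity outside $B$. So $u$ and $v$ have the same stable colour in $D_j$.

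It follows that $f_j$ induces a default on $B$. Its components are contained in those of $D_j$, so each has at most $t^2$ vertices of $W_j$ of any one $\kappa_B$-colour. By Observation~\ref{obs:majority}, each part of $B$ has at most $2t^2$. We choose $\nu$ to be injective on each of these sets. A vertex that was numbered on an earlier level is alone in its set and keeps its number. This gives the required uniqueness on level $j$.

It remains to ensure (C2). The union of the parts that miss $W_j$ is a union of colour classes, so it has no twin. Group the other children of $B$ by the $\kappa_B$-colours that they contain. Consider a group of $s$ children, each containing the same $q$ colours. Note that $s\leq|W_j|\leq k$.
\begin{itemize}
\item If $s\leq2$, put one vertex of one child into $T'_j$.
\item If $s\geq3$ and $q^2\geq s$, assign distinct ordered pairs of colours to the children. From each child, put a vertex of its first colour into $T'_j$ and a vertex of its second colour into $T''_j$.
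\item If $s\geq3$ and $q^2<s$, do nothing.
\end{itemize}
In the first two cases the group contains no twins. In the third case (C2) holds. Over all pieces $B$, the sets $T'_j$ and $T''_j$ receive at most one vertex for each child that meets $W_j$. Hence they have size at most $|W_j|$.

\paragraph{Proof of (ii).}
Set aside the anchors of the two certificates and the four vertices. Define the \emph{height} of any other vertex as the largest $j$ such that it lies in $W_j$, $T_j$, $T'_j$ or $T''_j$ for one of the certificates. Vertices in none of these sets share one label, which we number $0$. At most $8k\cdot500^{-j}$ vertices have height $j$, and at most $(2t^2+1)^2\,256^{j+1}$ labels occur on vertices of height at most $j$. Number these labels $1,2,\ldots$ in order of height. The total multiplicity is at most
\[
\sum_{j\geq0}8k\cdot500^{-j}\,(2t^2+1)^2\,256^{j+1}=O(k).
\]
The numbers used are consecutive and each is used at least once, so the largest is $O(\sqrt k)$. We set aside at most $6\sqrt k+4$ vertices. They receive the next numbers, which adds $O(k)$ to the total.

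\paragraph{Proof of (iii).}
By (C2), $P$ contains $q\leq\sqrt k$ colours of $\kappa_B$, and there is a third child $P''$ with these colours. All three children are parts. Let $i$ be one of the $q$ colours. For $y\notin B$, let $p_i(y)$ be the atomic type between $y$ and the vertices of colour $i$, which is well defined by (M). For $y\in B$, let $p_i(y):=f(\kappa_B(y),i)$. This is defined because some vertex of colour $i$ lies outside the part of $y$. The displayed identity in (iii) follows, and it holds for $P''$ as well.

If $p_i$ and $p_l$ differ at a vertex of $P$, then they also differ at a vertex of the same colour in $P'$. So $p_i=p_l$ if and only if they agree outside $P$. Hence $w\mapsto p_{\kappa_B(w)}$ is a colouring of the kind required of a region.

Choose a set $Y$ of at most $q-1$ vertices outside $P$ on which distinct functions $p_i$ have distinct restrictions. Choose $x\in P$, and for each $i$ choose vertices $z'_i\in P'$ and $z''_i\in P''$ of colour $i$. These at most $3q$ vertices are the anchors. For distinct $w,y\in V(G)$, write $w\to y$ if there is an $i$ such that
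\[
\atp(z,w)=p_i(z)\text{ for all }z\in Y,\quad\text{and}\quad
\atp(y,w)\notin\{\atp(y,z'_i),\atp(y,z''_i)\}.
\]
This relation is definable from the anchors. Let $w\in P$. The first condition then says that $p_i=p_{\kappa_B(w)}$. If $y\notin P$, then $y$ also lies outside one of $P'$ and $P''$, so the second condition fails. If $y\in P$, then both types on the right equal $p_i(y)$, so $w\to y$ holds exactly when $w$ and $y$ are linked in $B$. Therefore $P$ is the set of vertices reachable from $x$, and is definable. Its colouring is determined by the atomic types towards $Y$. This completes the proof of the Key Lemma.\qed

\section{The size of equivariant networks}\label{sec:size}
We now compare symmetric tensors with arbitrary hidden layers. All implied constants are absolute.

\begin{theorem}\label{thm:size}
Let $n\geq12$.
\begin{enumerate}
\item[(a)] Let $G$ and $H$ be graphs on $n$ vertices, and suppose that the least $k$ for which $\wl{k}$ distinguishes them is at least $3$. Then the smallest equivariant network that distinguishes them has size $(2n/k)^{\Theta(k)}$.
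\item[(b)] For every equivariant network $F$ of size at most $N$, where $N\geq n^2$, there is a network $F'$ on symmetric tensors, of size $N^{O(1)}$, such that $G\equiv_{F'}H$ implies $G\equiv_FH$.
\end{enumerate}
\end{theorem}

The lower bound combines Theorem~\ref{thm:geerts} with the support argument of \citet{anderson17} and \citet{dawar20}. We include the proof for completeness.

\begin{lemma}\label{lem:support}
Let $k\geq2$ and $k+1\leq n/4$. If every orbit of hidden neurons of an equivariant network $F$ has fewer than $\binom n{k+1}$ elements, then $G\equiv_{\wl{k}}H$ implies $G\equiv_FH$.
\end{lemma}
\begin{proof}
We use the following consequence of \citet[Theorem~5.2B]{dixon96}. If $n>8$ and $1\leq r\leq n/4$, then a subgroup of $S_n$ of index less than $\binom nr$ contains all even permutations that fix some set of fewer than $r$ points pointwise. Thus each neuron $y$ has a tuple $\bar v$ of $k$ distinct vertices such that the group $A_{\bar v}$ of even permutations fixing $\bar v$ also fixes $y$. Let $z_y$ be the function of the input computed at $y$.

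We show, layer by layer, that $z_{\pi y}$ depends only on $\pi\bar v$, and that these functions are the entries of a channel of a $\ign{k}$ at the tuples without repetitions. This is clear for input neurons. The pre-activation of a later neuron $y$ is a constant plus a linear combination of functions $z_{y'}$, with tuples $\bar v'$. It is unchanged by averaging over $A_{\bar v}$. Since $n\geq2k+2$, a uniform $\pi\in A_{\bar v}$ makes $\pi\bar v'$ uniform among the tuples $\bar v''$ for which $(\bar v,\bar v'')$ has the equality pattern of $(\bar v,\bar v')$. So the pre-activation is a constant plus a combination of sums over equality patterns, as required. Hence $F$ computes the same function as a $\ign{k}$, and Theorem~\ref{thm:geerts} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For $k\leq n$ we have
\[
\binom{n+Ck}{Ck}\leq\Bigl(\frac{e(n+Ck)}{Ck}\Bigr)^{Ck}=(2n/k)^{O(k)}.
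\]
Since $\wl{n}$ distinguishes all non-isomorphic graphs on $n$ vertices, Theorem~\ref{thm:main} gives the upper bound in (a). For the lower bound, put $m:=\min(k,\lfloor n/4\rfloor)\geq3$. We have $G\equiv_{\wl{(m-1)}}H$. By Lemma~\ref{lem:support}, a distinguishing network has size at least $\binom nm\geq(n/m)^m=(2n/k)^{\Omega(k)}$.

For (b), suppose first that $N<\binom n{\lfloor n/4\rfloor}$. Choose $k$ with $2\leq k<\lfloor n/4\rfloor$ and $\binom nk\leq N<\binom n{k+1}$. Then $F$ is bounded by $\wl{k}$, and Theorem~\ref{thm:main} gives $F'$ of size $\binom nk^{O(1)}$. Otherwise $N=2^{\Omega(n)}$, and we apply Theorem~\ref{thm:main} with $k=n$.
\end{proof}

Part (b) fails for networks on full tensors. There are non-isomorphic graphs on $n$ vertices that $\wl{k}$ distinguishes only for $k=\Omega(n)$ \citep{cai92}. By part (a), they are distinguished with $2^{O(n)}$ neurons. By Theorem~\ref{thm:geerts}, every $\ign{k}$ that distinguishes them has $n^{\Omega(n)}$ neurons in a single channel.

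\section{Conclusion}\label{sec:conclude}
Giving up the order of the tensor indices costs at most a constant factor in the Weisfeiler-Leman dimension. As a result, the least size of an equivariant network that distinguishes two graphs is determined, up to a polynomial, by their number of vertices and the first level of the hierarchy that distinguishes them.

The result is asymptotic. Our constant $C$ is very large and the networks are deep, so the construction gives no saving for the small values of $k$ used in practice. The best value of $C$ remains open. Our proof also uses multiplicities as labels, and therefore does not cover the set-based networks of \citet{morris19}. We do not know whether sets of $O(k)$ vertices, without repetitions, suffice to match $\wl{k}$.

\end{document}
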